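# A Short Proof of Consistency for Robust Jump Detection in Regression Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garlipp and Müller (2004) estimate the location and height of a jump in a regression surface by comparing two rotated one-sided M-kernel estimators. We give a short, elementary proof that both estimates are uniformly consistent away from the border. The setting is theirs: one smooth explicit jump curve, a regular design, additive i.i.d. noise and a monotone Lipschitz score function. The only probabilistic step is a variance bound for averages over small squares, and the conditions on moments, smoothness and bandwidths become weaker. We require the expected score to have a unique zero. The original proof uses this property, but the original assumptions do not imply it. We show that without it both consistency statements are false.

**Keywords:** jump curve, M-kernel estimation, uniform consistency, block averages, identifiability.

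**AMS Subject classification:** 62G20, 62G35, 62G08, 62H35

## 1 Introduction

The outline of an object in a noisy image can be modelled as a curve along which a regression surface jumps. Such a curve can be estimated globally, as the boundary of a set (see Korostelev and Tsybakov, 1993), or locally, by comparing the observations on two sides of each point.

In one dimension, the local approach leads to differences of one-sided kernel estimators, as in Müller (1992). In the plane one must also find the direction that separates the two sides, and Qiu (1997) did so by rotating the kernels. Garlipp and Müller (2004) corrected the order of rotation and scaling in this construction and replaced the weighted means by the M-kernel estimators of Härdle and Gasser (1984). Their main result, Theorems 1 and 2, is the uniform consistency of the estimated jump height and jump curve. Later, Bengs, Eulert and Holzmann (2019) obtained consistency and confidence sets for rotated differences of ordinary kernel estimators. For general monotone scores, the proof of Garlipp and Müller is the only one known to us.

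That proof approximates the objective function uniformly in its argument, in the position and in the angle. It then computes the limit at the jump curve for every angle. Both tasks can be avoided. For a given tolerance $\delta$, monotonicity of the score $\psi$ reduces the problem to weighted means of two fixed i.i.d. sequences, $\psi(\epsilon_i+\delta)$ and $\psi(\epsilon_i-\delta)$. Their averages over a single grid of squares control all translated and rotated kernels at once. At the curve, it only remains to bound the area of a thin strip around the tangent.

The ingredients are classical. Locating the zero of a monotone estimating function by its signs at two points goes back at least to Huber (1964), and Garlipp and Müller use it too. Härdle and Luckhaus (1984) proved uniform consistency of robust smoothers on an interval. Approximating a kernel by step functions is familiar from density estimation (Devroye and Wagner, 1980; Devroye, 1983). The final comparison of points on and off the curve follows Garlipp and Müller. What we contribute is the shorter route to that comparison.

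One correction of the statement is unavoidable. In the proof of their Lemma 3, Garlipp and Müller assert that $t\mapsto E\psi(\epsilon_1+t)$ vanishes only at $0$. This can fail under their assumptions, so we list it as Condition (C3). Nothing true is lost for any pair of score and error distribution: whenever such a pair meets their assumptions but violates (C3), both theorems have a counterexample.

Section 2 defines the estimators, and Section 3 states the results. Section 4 compares the two proofs and explains the need for (C3). All proofs are in the appendix.

## 2 Definitions and assumptions

The data are $Z_i=m(\xi_i)+\epsilon_i$, $1\le i\le n$, with i.i.d. errors $\epsilon_i$ and fixed design points $\xi_i\in[0,1]^2$, which may depend on $n$. For $x=(x_1,x_2)$,

$$m(x)=\widetilde m(x)+C(x_1)\,\mathbf 1\{v(x)>0\},\qquad v(x):=x_2-\phi(x_1).$$

Here $\widetilde m:[0,1]^2\to\mathbb R$ and the jump height $C:[0,1]\to(0,\infty)$ are continuous, and the jump curve $\phi:[0,1]\to(0,1)$ is continuously differentiable. Thus $v$ is Lipschitz with constant $L:=1+\max|\phi'|$. The two levels of the surface are

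$$\ell_1(x):=\widetilde m(x),\qquad \ell_2(x):=\widetilde m(x)+C(x_1).$$

The kernels and the design satisfy the following conditions.

**(A)** $K_1$ and $K_2$ are bounded, almost everywhere continuous probability densities on $\mathbb R^2$. They vanish outside $[-\frac12,\frac12]\times[-1,0]$ and $[-\frac12,\frac12]\times[0,1]$, respectively.

**(B)** $[0,1]^2$ is partitioned into measurable cells $\Delta_i\ni\xi_i$ of diameter at most $D_n=O(n^{-1/2})$.

Given bandwidths $h_{1n},h_{2n}>0$, put $h_n:=2(h_{1n}^2+h_{2n}^2)^{1/2}$, $I_n:=[h_n,1-h_n]$, and

$$T_\theta:=\begin{pmatrix}1/h_{1n}&0\\0&1/h_{2n}\end{pmatrix}\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$

A *window* is a triple $w=(j,\theta,x)\in\{1,2\}\times[-\frac\pi2,\frac\pi2]\times I_n^2$. Its kernel and its Gasser–Müller weights are

$$k_w(u):=\frac{K_j(T_\theta(u-x))}{h_{1n}h_{2n}},\qquad \alpha_i(w):=\int_{\Delta_i}k_w(u)\,du.$$

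For a score function $\psi$, the M-kernel estimator $m_n^{(j)}(\theta,x)$ is any zero of

$$H_w(z):=\sum_{i=1}^n\alpha_i(w)\,\psi(Z_i-z).$$

The jump curve and the jump height are estimated by $\phi_n$ and $C_n$, where

$$\widetilde C_n(x):=\sup_{|\theta|\le\pi/2}\big|m_n^{(2)}(\theta,x)-m_n^{(1)}(\theta,x)\big|,$$

$$\phi_n(x_1)\in\operatorname*{argmax}_{x_2\in I_n}\widetilde C_n(x_1,x_2),\qquad C_n(x_1):=\widetilde C_n(x_1,\phi_n(x_1)).$$

The results hold for every choice of zeros and maximizers. "With probability tending to one" means on measurable events whose probabilities tend to one, so the choices need not be measurable.

## 3 Consistency results

Let $g(t):=E\psi(\epsilon_1+t)$. The conditions on the score and the bandwidths are these.

**(C1)** $\psi$ is nondecreasing and Lipschitz with constant $C_\psi$.

**(C2)** $E\psi(\epsilon_1)^2<\infty$.

**(C3)** $g(-\delta)<0<g(\delta)$ for every $\delta>0$.

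**(D)** $h_n\to0$, $nh_n^4\to\infty$, and $h_{1n}/h_{2n}$ is bounded away from $0$ and $\infty$.

Apart from (C3), all our assumptions follow from those of Garlipp and Müller (see Section 4).

**Theorem 1** *In the model of Section 2, assume (A), (B), (C1)–(C3) and (D). Then for every $\delta>0$, with probability tending to one,*

$$\sup_{x_1\in I_n}|C_n(x_1)-C(x_1)|\le\delta.$$

**Theorem 2** *Under the same assumptions, with probability tending to one,*

$$\sup_{x_1\in I_n}|\phi_n(x_1)-\phi(x_1)|\le Lh_n.$$

*In particular, $\phi_n$ is uniformly consistent on $I_n$.*

Three lemmas, under the same assumptions, lead to these theorems. By (B) and (D) we have $D_n/h_n\to0$, and we take $n$ so large that $D_n\le h_n/2$. Each $k_w$ is a probability density supported within distance $h_n/2$ of $x$, hence inside the unit square. Therefore

$$\alpha_i(w)\ge0,\qquad \sum_i\alpha_i(w)=1,\qquad \|\xi_i-x\|\le h_n\ \text{ if }\alpha_i(w)>0.\tag{1}$$

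Since $\psi$ is continuous and monotone and takes both signs, $H_w$ has a zero.

The first lemma contains all the probability theory that is needed.

**Lemma 1** *If $Y_1,Y_2,\dots$ are i.i.d. with mean $\mu$ and finite variance, then*

$$\sup_w\Big|\sum_i\alpha_i(w)Y_i-\mu\Big|\to0\quad\text{in probability.}$$

For a compact interval $J$, possibly a single point, consider the nonrandom quantity

$$d_w(J):=\sum_i\alpha_i(w)\operatorname{dist}(m(\xi_i),J).$$

If it is small, the estimator must be close to $J$.

**Lemma 2** *For every $\delta>0$ there is $\kappa>0$ such that, with probability tending to one, the following holds for all windows $w$ and all $a\le b$ simultaneously. If $d_w([a,b])\le\kappa$, then every zero of $H_w$ lies in $(a-\delta,b+\delta)$.*

The last lemma is deterministic and supplies the intervals.

**Lemma 3** *There is a sequence $\kappa_n\to0$ such that $d_w(J)\le\kappa_n$, for $w=(j,\theta,x)$, in each of these cases:*

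*(i) $w$ is arbitrary and $J=[\ell_1(x),\ell_2(x)]$;*

*(ii) $|v(x)|>Lh_n$ and $J=\{m(x)\}$;*

*(iii) $v(x)=0$, $\theta=-\arctan\phi'(x_1)$ and $J=\{\ell_j(x)\}$.*

## 4 Comparisons and applications

The stochastic part of the original proof truncates the errors, applies the Borel–Cantelli lemma, and discretizes $z$, $\theta$ and $x$. This requires estimates for the number, size, squares and increments of the weights. Here $z$ is removed by monotonicity before any limit is taken, and $\theta$ and $x$ do not occur in the random variable that has to be bounded.

The deterministic part of the original proof passes through two families of mixture functions and the limiting mixture proportions for all angles (Lemmas 2, 4 and 6 there). Our Lemma 3 replaces it. Table 1 shows the effect on the assumptions.

| | Garlipp and Müller (2004) | This paper |
|---|---|---|
| $\widetilde m$, $C$ | Lipschitz | continuous |
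| $\phi$ | twice differentiable | continuously differentiable |
| Kernels | continuous, used as Lipschitz | bounded, a.e. continuous |
| Cells | conditions on diameters and areas | condition on diameters |
| Score | (C1), odd, differentiable, $\psi'(0)>0$ | (C1) |
| Errors | symmetric density, moment of order $p>4$ | $E\psi(\epsilon_1)^2<\infty$ |
| Bandwidth rate | a condition implying $nh_n^8\to\infty$ | $nh_n^4\to\infty$ |
| (C3) | used in the proof | assumed |

Table 1: Assumptions of the two proofs

Thus truncated Gaussian kernels and Huber's score are admissible, and bounded scores need no moments of the errors. The choice $\psi(t)=t$ covers ordinary kernel estimators with centred errors of finite variance. Neither proof covers redescending scores or replacement outliers, which Garlipp and Müller study by simulation.

Under the original assumptions, symmetry gives

$$2g(\delta)=-2g(-\delta)=E\big[\psi(\epsilon_1+\delta)-\psi(\epsilon_1-\delta)\big].$$

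The integrand is nonnegative, and it is positive when $|\epsilon_1|<\delta$. So (C3) is automatic if $0$ lies in the support of the error distribution, and also if $\psi$ is strictly increasing.

It is not automatic in general. Let $\psi(t)=\sin(\pi t/2)$ for $|t|\le1$ and $\psi(t)=\operatorname{sign}t$ otherwise, and let the errors be uniform on $[-4,-3]\cup[3,4]$. The original assumptions hold, but $g=0$ on $[-2,2]$. The role of such identifiability conditions is well known for location M-estimators (see Mizera, 1994). In the present problem we have the following converse, which is not used in the proofs of Theorems 1 and 2.

**Theorem 3** *Let the score and the errors satisfy the assumptions of Garlipp and Müller in Table 1, and suppose that (C3) fails. Then there are a regression function, kernels, designs and bandwidths, satisfying all their other assumptions, for which neither $C_n(\frac12)\to C(\frac12)$ nor $\phi_n(\frac12)\to\phi(\frac12)$ holds in probability, however the zeros and maximizers are chosen.*

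Theorems 1 and 2 therefore cover every pair of score and error distribution for which either original theorem is valid.

## Appendix: Proofs

**Proof of Lemma 1** Fix $j$. Treating positive and negative parts separately, we may assume $Y_i\ge0$. Define $Y(u):=Y_i$ for $u\in\Delta_i$, so that $\sum_i\alpha_i(w)Y_i=\int k_wY$.

Since $nh_n^4\to\infty$, we can choose integers $N=N_n$ with $Nh_n\to\infty$ and $N^4/n\to0$. Divide $[0,1]^2$ into $N^2$ squares $B$ of side $1/N$. A cell has area at most $D_n^2$. Hence the average $Y_B:=N^2\int_BY$ is a convex combination of the $Y_i$ with coefficients at most $N^2D_n^2$, and $\operatorname{Var}Y_B\le N^2D_n^2\operatorname{Var}Y_1$. For $R_n:=\max_B|Y_B-\mu|$ this gives

$$ER_n^2\le\sum_B\operatorname{Var}Y_B\le N^4D_n^2\operatorname{Var}Y_1\to0.\tag{2}$$

Let $s_w^-:=N^{-2}\sum_B\inf_Bk_w$ and $s_w^+:=N^{-2}\sum_B\sup_Bk_w$ be the Darboux sums of $k_w$, so that $s_w^-\le1\le s_w^+$. As $Y$ and $k_w$ are nonnegative,

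$$(\mu-R_n)\,s_w^-\le\int k_wY\le(\mu+R_n)\,s_w^+.$$

By (2), it suffices to show that $s_w^+-s_w^-\to0$ uniformly in $w$.

The map $u\mapsto T_\theta(u-x)$ sends each $B$ to a set of diameter less than $r_n:=2/(N\min\{h_{1n},h_{2n}\})$, and $r_n\to0$ by (D). Let $\omega_n(y)$ be the oscillation of $K_j$ on the open disc of radius $r_n$ about $y$. Then

$$s_w^+-s_w^-\le\int\frac{\omega_n(T_\theta(u-x))}{h_{1n}h_{2n}}\,du=\int\omega_n(y)\,dy.$$

The right side does not depend on $\theta$ or $x$. By (A), the $\omega_n$ are uniformly bounded, vanish outside a fixed bounded set, and tend to $0$ almost everywhere. Dominated convergence finishes the proof. ∎

**Proof of Lemma 2** Put $\gamma:=\frac12\min\{g(\delta),-g(-\delta)\}>0$ and $\kappa:=\gamma/C_\psi$. The variables $\psi(\epsilon_i\pm\delta)$ have finite variance by (C1) and (C2). By Lemma 1, with probability tending to one, all windows satisfy

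$$\sum_i\alpha_i(w)\psi(\epsilon_i+\delta)>\gamma,\qquad \sum_i\alpha_i(w)\psi(\epsilon_i-\delta)<-\gamma.$$

On this event, suppose that $d_w([a,b])\le\kappa$, and write $d_i:=\operatorname{dist}(m(\xi_i),[a,b])$. If $z\le a-\delta$, then $Z_i-z\ge\epsilon_i+\delta-d_i$, so (C1) gives

$$\psi(Z_i-z)\ge\psi(\epsilon_i+\delta)-C_\psi d_i.$$

Taking the weighted sum yields $H_w(z)>\gamma-C_\psi\kappa=0$. If $z\ge b+\delta$, then likewise $\psi(Z_i-z)\le\psi(\epsilon_i-\delta)+C_\psi d_i$, and $H_w(z)<0$. ∎

**Proof of Lemma 3** By uniform continuity there is a sequence $\rho_n\to0$ such that $\ell_1$, $\ell_2$ and $\phi'$ change by at most $\rho_n$ over distances up to $h_n$. Let $\alpha_i(w)>0$. By (1), $m(\xi_i)$ is within $\rho_n$ of $\ell_1(x)$ if $v(\xi_i)\le0$, and within $\rho_n$ of $\ell_2(x)$ if $v(\xi_i)>0$. Hence $d_w(J)\le\rho_n$ in case (i). The same bound holds in case (ii), where $v(\xi_i)$ has the sign of $v(x)$ because $|v(\xi_i)-v(x)|\le Lh_n$.

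In case (iii), call $i$ *misplaced* if $j=1$ and $v(\xi_i)>0$, or if $j=2$ and $v(\xi_i)\le0$. With $W$ the total weight of the misplaced indices, we have $d_w(J)\le\rho_n+W\max C$. To bound $W$, let

$$\tau(u):=u_2-x_2-\phi'(x_1)(u_1-x_1)$$

be the height of $u$ above the tangent. Suppose that $u\in\Delta_i$ and $k_w(u)>0$. The second coordinate of $T_\theta(u-x)$ is $\tau(u)\cos\theta/h_{2n}$, and $\cos\theta>0$. By (A), therefore, $\tau(u)\le0$ if $j=1$ and $\tau(u)\ge0$ if $j=2$. Moreover, by the mean value theorem,

$$|v(\xi_i)-\tau(u)|\le|v(\xi_i)-v(u)|+|v(u)-\tau(u)|\le LD_n+\rho_nh_n=:e_n.$$

If $i$ is misplaced, then $v(\xi_i)\tau(u)\le0$, and so $|\tau(u)|\le e_n$. Thus $W$ is at most the integral of $k_w$ over the strip

$$\{u:\ |u_1-x_1|\le h_n/2,\ |\tau(u)|\le e_n\},$$

which has area $2h_ne_n$. By (A) and (D), $k_w\le c/h_n^2$ with $c$ independent of $w$ and $n$. Hence $W\le2ce_n/h_n\to0$, and we may take $\kappa_n:=\rho_n+2c(e_n/h_n)\max C$. ∎

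**Proof of Theorems 1 and 2** Fix $0<\delta<\frac14\min C$ and take $\kappa$ from Lemma 2. Let $n$ be so large that $\kappa_n\le\kappa$ and that $\phi$ takes its values in $I_n$. On the event of Lemma 2, the three cases of Lemma 3 give, for all $x\in I_n^2$,

$$\begin{aligned}
\widetilde C_n(x)&\le C(x_1)+2\delta,\\
\widetilde C_n(x)&\le2\delta&&\text{if }|x_2-\phi(x_1)|>Lh_n,\\
\widetilde C_n(x)&\ge C(x_1)-2\delta>2\delta&&\text{if }x_2=\phi(x_1).
\end{aligned}$$

The first and third lines give $|C_n(x_1)-C(x_1)|\le2\delta$ for all $x_1\in I_n$. As $\delta$ can be arbitrarily small, Theorem 1 follows. The second and third lines show that every maximizer $\phi_n(x_1)$ is within $Lh_n$ of $\phi(x_1)$, which is Theorem 2. ∎

Should the maximum over $x_2$ not be attained, the same three inequalities prove both theorems for any $\phi_n$ that reaches the supremum up to a uniform error $o(1)$.

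**Proof of Theorem 3** The function $g$ is odd, continuous and nondecreasing, and $g(t)\to\sup\psi>0$ as $t\to\infty$. Since (C3) fails, its zero set is $[-d,d]$ for some $0<d<\infty$. From $g(-d)=g(d)$ and the monotonicity of $\psi$ we obtain, almost surely,

$$\psi(\epsilon_i+t)=\psi(\epsilon_i)\quad\text{for all }|t|\le d.\tag{3}$$

With $o:=(\frac12,\frac12)$, define

$$\widetilde m(x):=d\max\{\tfrac1{16}-\|x-o\|^2,0\},\qquad C:=\tfrac d2,\qquad \phi(t):=\tfrac12+(t-\tfrac12)^2.$$

Then $0\le m\le d$. Take Lipschitz kernels that are positive in the interiors of their rectangles. It is enough to consider the sample sizes $n=(8l)^2$, $l\in\mathbb N$, with congruent square cells and their centres as design points. For the moment, keep $h_{1n}=h_{2n}=b\le\frac1{30}$ fixed. Then $h_n<\frac18$, and (1) holds for large $n$.

*A point far from the curve.* Let $y:=(\frac12,\frac18)$. The windows $w=(j,0,y)$, $j=1,2$, give positive weight to disjoint sets of design points, at all of which $m=0$. By (3), $H_w$ is constant on $[-d,d]$, with value $S_j:=\sum_i\alpha_i(w)\psi(\epsilon_i)$.

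The variables $S_1$ and $S_2$ are independent and symmetric. Also $P(S_j=0)\le\frac12$, because $\psi(\epsilon_i)\ne0$ almost surely and reversing the sign of one nonzero summand turns a zero sum into a nonzero one. Thus $S_1S_2<0$ with probability at least $\frac18$. In that case one estimator exceeds $d$ and the other is below $-d$, so

$$\widetilde C_n(y)>2d.\tag{4}$$

*Points near $o$.* For windows with $\|x-o\|\le\frac18$, put

$$G_w(z):=\int k_w(u)\,g(m(u)-z)\,du.$$

This is continuous in $(z,\theta,x)$, and $G_w(-3d)\ge g(3d)>0>g(-2d)\ge G_w(3d)$. Since $0\le m\le d$, the integrand cannot take both signs for a given $z$. Hence $G_w(z)=0$ forces $|m(u)-z|\le d$ almost everywhere on the closed rectangle supporting $k_w$. By continuity, this holds at all its points off the curve.

The rectangles of $(1,\theta,x)$ and $(2,\theta,x)$ share a side. That side contains a segment which misses the parabola and on which $m$ is strictly concave. Choose points $u,u'$ of this segment with $m(u)<m(u')$. Any zeros $z_j$ of $G_{(j,\theta,x)}$ lie in $[m(u')-d,\,m(u)+d]$, so $|z_2-z_1|<2d$. By compactness,

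$$|G_{(1,\theta,x)}(z_1)|+|G_{(2,\theta,x)}(z_2)|$$

is bounded away from zero on the set where $|z_1|,|z_2|\le3d$, $|z_2-z_1|\ge2d$, $|\theta|\le\frac\pi2$ and $\|x-o\|\le\frac18$.

As $b$ is fixed, $\operatorname{Var}H_w(z)=O(1/n)$, and $EH_w(z)\to G_w(z)$ by dominated convergence. For $|z|\le3d$, the function $H_w(z)$ is Lipschitz in $(z,\theta,x)$ with a constant of order $1+n^{-1}\sum_i|\epsilon_i|$, which is bounded in probability. A finite net therefore shows that $H_w(z)\to G_w(z)$ in probability, uniformly over these $w$ and $|z|\le3d$. Consequently, with probability tending to one, all estimators in these windows lie in $[-3d,3d]$, and the two estimators at each $(\theta,x)$ differ by less than $2d$. That is,

$$\widetilde C_n(x)\le2d\quad\text{whenever }\|x-o\|\le\tfrac18.\tag{5}$$

*Choice of bandwidths.* For each integer $r\ge30$, choose $n_r\ge e^r$, increasing in $r$, such that for $b=1/r$ and all our sample sizes $n\ge n_r$, (4) and (5) hold together with probability at least $\frac19$. Put $h_{1n}=h_{2n}=1/r$ for $n_r\le n<n_{r+1}$.

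These bandwidths are equal, tend to $0$, and are at least $1/\log n$. So they also meet the remaining bandwidth condition of Garlipp and Müller, which for equal bandwidths reads $n^\beta h_{1n}^2\to\infty$ for some $\beta<\frac14-\frac1p$. Finally, (4) and (5) imply

$$C_n(\tfrac12)>2d=4C(\tfrac12)\qquad\text{and}\qquad|\phi_n(\tfrac12)-\phi(\tfrac12)|>\tfrac18.$$

This happens with probability at least $\frac19$ for infinitely many $n$. ∎
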